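# Entanglement embezzlement from non-ergodic random states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a bipartite pure state with independent centred Gaussian components is a universal embezzler for two parties who know its realization. With classical communication, we give a necessary and sufficient condition for every variance profile. Without communication, we give one for profiles in which the row and column sums through a typical entry are very unequal. We then treat the three $N\times N$ ensembles of Shekhar and Shukla as functions of their complexity parameter $Y$. The Brownian ensemble never embezzles. The power-law and exponential ensembles embezzle exactly when $1/N\ll Y\ll1$, and then need no communication. For the power-law ensemble with $N^{-1}\ln^2N\le Y\ll1$, a fixed target of entanglement entropy $R_1>0$ is obtained with typical infidelity $(1+o(1))R_1^2\ln\ln(1/Y)/\ln^2(1/Y)$. At $Y=N^{-y}$, $0<y<1$, this is asymptotically better than the van Dam–Hayden state, and within a factor $O(\ln\ln N)$ of the limit for any state of that dimension.

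## I. INTRODUCTION

Noise can carry a product state into an ergodic one. Shekhar and Shukla [1] model the intermediate states by Gaussian components of unequal variances, and follow their entanglement as a function of one complexity parameter $Y$. In three ensembles they find a peak of the entropy fluctuations at $Y\sim1/N$ and ergodic behaviour at $Y\sim1$. Their goal is maximum entanglement, so the intermediate states appear as unfinished. Can these states do something that neither end of the route can do?

The task we consider is embezzlement: two parties extract an arbitrary entangled target from a shared state while leaving that state almost unchanged. Van Dam and Hayden [2] did this without communication, using Schmidt eigenvalues $\lambda_n\propto1/n$, $n\le N$. Their infidelity has order $1/\ln N$, and they showed that no state of rank $N$ can go below order $1/\ln^2N$. Leung and Wang [3] searched for an asymptotically better universal family without establishing one. Embezzling families have since been characterized by their spectra when communication is allowed [4], and related to the flow of weights when it is not [5].

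Less is known about random states. Haar states do not embezzle [6]. Karjula et al. [7] observed the spectral signature of embezzlement at intermediate times of chaotic evolution. Closest to our work, Zhang, Liu and Chen [8] found that random states of fixed charge embezzle away from half filling. Both findings rest on the spreading of Schmidt weight over logarithmic rank, which is the criterion for protocols with communication.

Fixed-charge states correspond to one particular variance profile. We decide embezzlement with communication for all profiles, and show that at a fixed unequal cut the fixed-charge states cannot dispense with communication. Two of the ensembles of [1] can, although they were not designed for this purpose.

Section II sets up the problem. Sections III and IV treat general profiles, with and without communication. Section V treats the ensembles of [1], and section VI concludes. The longer derivations are in the appendices.

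## II. STATE MATRIX ENSEMBLE AND EMBEZZLING ERROR

Let $|\Psi\rangle=\|C\|^{-1}\sum_{k,l}C_{kl}|k\rangle|l\rangle$, with

$$C_{kl}=\sqrt{h_{kl}}\,g_{kl}.\tag{1}$$

The $g_{kl}$ are independent standard Gaussians, all real or all complex, with $\mathbb E|g_{kl}|^2=1$. The norm $\|\cdot\|$ is Hilbert–Schmidt for matrices and $L^2(0,\infty)$ for functions. A *line* is a row or a column. We write $d_v$ for the sum of $h$ over the line $v$, and $T=\sum h_{kl}$. "W.h.p." means with probability tending to one.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $C$, padded with zeros, and put $s_C(x)=s_{\lceil x\rceil}$. The Schmidt eigenvalues are $\lambda_n=s_n^2/\|C\|^2$. For nonnegative functions, $\bigoplus_a\sigma_a$ is the decreasing rearrangement of their disjoint union. Mirsky's inequality and the contractivity of rearrangement give

$$\|s_C-s_{C'}\|\le\|C-C'\|,\qquad \Big\|\bigoplus_a\sigma_a-\bigoplus_a\sigma_a'\Big\|^2\le\sum_a\|\sigma_a-\sigma_a'\|^2.\tag{2}$$

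Let the target $\phi$ have Schmidt eigenvalues $q_1\ge\dots\ge q_r>0$ and entropy $R_1(\phi)=-\sum q_a\ln q_a$. Put $\sigma^\phi=\bigoplus_a\sqrt{q_a}\,\sigma$ and $\Delta(\sigma,\phi)=\|\sigma-\sigma^\phi\|$. The best local unitaries align the Schmidt bases [9], so the infidelity is

$$\delta(\Psi,\phi):=1-\max_{U,V}\big|\langle\Psi\otimes\phi|\,U\otimes V\,|\Psi\otimes00\rangle\big|=\frac{\Delta(s_C,\phi)^2}{2\|C\|^2}.\tag{3}$$

A sequence of ensembles *embezzles without communication* if $\delta\to0$ in probability for every fixed $\phi$. It *embezzles with communication* if the same holds for the least trace distance from $\Psi\otimes\phi$ reachable by local operations and classical communication. The protocol may depend on $C$.

The following facts are an elementary version of the dilation picture of [5]. Let $D_q\sigma(x)=\sqrt q\,\sigma(qx)$, a unitary group on $L^2$.

**Lemma 1.** *For nonnegative nonincreasing functions:*

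1. $|\Delta(\sigma,\phi)-\Delta(\sigma',\phi)|\le2\|\sigma-\sigma'\|$.
2. $\Delta(\sigma,\phi^{\otimes m})\le m\Delta(\sigma,\phi)$.
3. $\Delta(\sigma,\phi)^2\le\sum_aq_a\|\sigma-D_{q_a}\sigma\|^2$.
4. *Unit vectors $\sigma_N$ satisfy $\Delta(\sigma_N,\phi)\to0$ for all $\phi$ if and only if $\|\sigma_N-D_q\sigma_N\|\to0$ for $q=\frac12,\frac13$. The latter then holds for all $q>0$.*

*Proof.* By (2), $\sigma\mapsto\sigma^\phi$ is a contraction, which gives 1 and 2. For 3, write $\sigma=\bigoplus_a\sigma(\cdot/q_a)$ and use (2). For 4, a maximally entangled target of rank $r$ has $\sigma^\phi=D_{1/r}\sigma$, which gives necessity. The $q$ with $\|\sigma_N-D_q\sigma_N\|\to0$ form a group. It is closed, because monotonicity gives $\langle\sigma_N,D_q\sigma_N\rangle\ge\sqrt q$ for $q\le1$. If it contains $\frac12$ and $\frac13$ it is therefore all of $(0,\infty)$, and 3 applies. ∎

## III. EMBEZZLEMENT WITH COMMUNICATION

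By Theorem 6 of [4], a deterministic sequence embezzles with communication if and only if

$$\mathcal Q(\Psi):=\max_n\sum_{i=n}^{2n-1}\lambda_i\to0,\tag{4}$$

and it suffices to test a Bell pair as target. Passing to almost surely convergent subsequences gives the same criterion in probability.

For an entry $e$, let $m_e$ be the larger of the sums $d_v$ of its two lines. Define

$$G(\tau)=\frac1T\sum_{m_e\le\tau}h_e,\qquad Q(h)=\sup_{\tau>0}\,[G(2\tau)-G(\tau)].\tag{5}$$

**Theorem 1.** *A sequence of ensembles (1), with arbitrary sizes and nonzero profiles, embezzles with communication if and only if $Q(h)\to0$.*

*Proof.* Normalize $T=1$. Let $\mathcal T_n=\sum_{i>n}s_i^2$, and let $C_\tau$ be the submatrix on the lines with $d_v\le\tau$. Fewer than $2/\tau$ lines are removed, so $C-C_\tau$ has rank below $2/\tau$. Also, passing to a submatrix decreases singular values. Hence

$$\mathcal T_n\le\|C_\tau\|^2\quad(n\ge2/\tau),\qquad \mathcal T_n\ge\|C_\tau\|^2-\sqrt n\,\|C_\tau C_\tau^\dagger\|\quad(n\ge0).\tag{6}$$

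Here $\mathbb E\|C_\tau\|^2=G(\tau)$. By Wick's formula, $\mathbb E\|C_\tau C_\tau^\dagger\|^2$ is at most the total of the squared row sums, squared column sums and squared entries of the profile of $C_\tau$. It is therefore at most $3\tau$.

*Sufficiency.* Every $h_e\le Q(h)$, so $\operatorname{Var}\|C_\tau\|^2\le2Q(h)\to0$. In particular $\mathcal T_0=\|C\|^2\to1$. Use (6) with $\tau=2/n$ and with $\tau=\epsilon/n$, and let $\epsilon\to0$. For any sequence of indices $n\ge1$, this gives $\mathcal T_n-G(1/n)\to0$ in probability.

Both terms are monotone in $n$, and $G(1/n)$ falls from 1 to 0 in steps of at most $Q(h)$. Testing finitely many quantiles therefore makes the convergence uniform in $n$. Hence $\max_n(\mathcal T_{n-1}-\mathcal T_{2n-1})\to0$, which is (4).

*Necessity.* Suppose $G(2\tau)-G(\tau)\ge q>0$, which forces $\tau<1$. Take $n_1=\lfloor q^2/(24\tau)\rfloor$ and $n_2=\lceil2/\tau\rceil$. By (6), $\mathbb E(\mathcal T_{n_1}-\mathcal T_{n_2})\ge q/2$. The indices $n_1<i\le n_2$ are covered by $J=\lceil\log_2(73/q^2)\rceil$ blocks of the form in (4). Thus

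$$q/2\le J\,\mathbb E\big[\|C\|^2\mathcal Q\big]\le J\sqrt{3\,\mathbb E\mathcal Q^2}.$$

Since $\mathcal Q\le1$, it cannot tend to zero in probability along a subsequence on which $q$ is fixed. ∎

## IV. EMBEZZLEMENT WITHOUT COMMUNICATION

By (3), we now need the singular values in $L^2$, which is much finer than (6). Normalize $T=1$. Assign each entry $e$ to its line $v(e)$ of larger sum, with ties going to the row, and call its other line $u(e)$. This is the biased orientation of [10]. Splitting a random matrix into a row part and a column part goes back to [11]. Define the *loads* and the *balance* by

$$\ell_v=\sum_{v(e)=v}h_e,\qquad \chi=\sum_eh_e\,\frac{d_{u(e)}}{d_{v(e)}}.\tag{7}$$

Order the loads as $\ell_1\ge\ell_2\ge\cdots$, and regard $\sqrt\ell$ as a step function like $s_C$.

**Theorem 2.** *There is an absolute constant $c$ such that, for every profile with $T=1$,*

$$\mathbb E\|s_C-\sqrt\ell\|^2\le c\sqrt\chi.\tag{8}$$

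*If $\chi\to0$, the ensembles embezzle without communication if and only if*

$$\sum_n\sqrt{\ell_n\ell_{\lceil n/r\rceil}/r}\to1\qquad\text{for }r=2\text{ and }r=3.\tag{9}$$

We use a more flexible estimate, derived in appendix A.

**Lemma 2.** *Let $\mathcal V$ be a set of lines. Assign some entries $e$, in any way, to one of their lines $v(e)\in\mathcal V$, so that all loads $\ell_v$, $v\in\mathcal V$, are positive. Let $C'$ consist of the assigned entries. Let $Z$ be a submatrix of $C$, possibly zero, that meets no line of $\mathcal V$ and whose variance line sums are at most $\Gamma\min\ell_v$. Then, with $c$ absolute,*

$$\mathbb E\big\|s_{C'+Z}-\sqrt\ell\oplus s_Z\big\|^2\le c(1+\Gamma)\,\mathcal E,\qquad \mathcal E=\sum_{e\ \mathrm{assigned}}\frac{h_e\,d_{u(e)}}{\ell_{v(e)}}.\tag{10}$$

*Proof of Theorem 2.* Put $a_v=\sum_{v(e)=v}h_ed_{u(e)}$. Apply Lemma 2 with $\mathcal V=\{v:\ell_v^2>a_v\}$ and $Z=0$. Both $\mathcal E$ and the total load outside $\mathcal V$ are at most

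$$\sum_v\sqrt{a_v}\le\Big(\sum_vd_v\Big)^{1/2}\Big(\sum_va_v/d_v\Big)^{1/2}=\sqrt{2\chi}.$$

With (2), this gives (8). The criterion (9) follows from parts 1 and 4 of Lemma 1. ∎

**Corollary 1.** *Take a Haar state of $n$ qubits at fixed charge. Let the filling tend to $p\in(0,1)$, $p\ne\frac12$, and let the smaller party hold a fraction of the qubits tending to a limit in $(0,\frac12)$. These states embezzle with communication, but not without it.*

The positive half is the finding of [8].

*Proof.* The profile is constant on blocks of size $\binom{n_A}{j}\times\binom{n_B}{M-j}$, where $M$ is the charge. The block weights are hypergeometric. They concentrate on $j=pn_A+o(n)$, and the largest tends to zero. On these blocks the row sum is exponentially larger than the column sum, so $\chi\to0$. It is monotone in $j$, with consecutive ratios tending to $\rho=\max(p,1-p)/\min(p,1-p)>1$. Hence $Q(h)\to0$.

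Drop the remaining blocks, which changes $\sigma=\sqrt\ell$ by $o(1)$. The nonzero values of $\sigma^2$ then have consecutive ratios $\rho+o(1)$. For $q=\rho^{-1/2}$, the values of $(D_q\sigma)^2$ are $q$ times those of $\sigma^2$. Thus $|\sigma-D_q\sigma|\ge c'\sigma$ pointwise for some $c'>0$, and part 4 of Lemma 1 excludes embezzlement without communication. ∎

## V. DEPENDENCE ON THE COMPLEXITY PARAMETER

The $N\times N$ ensembles of [1] have $h_{k1}=1$. Their other variances are as follows.

(i) **Brownian ensemble (BE):** $h_{kl}=1/(1+\mu)$, with $\mu\ge0$.

(ii) **Power-law ensemble (PE):** $h_{kl}=f(k(l-1)/L)$ with $f(x)=1/(1+x)$. Here $L$ is the product $ab$ of [1].

(iii) **Exponential ensemble (EE):** the same with $f(x)=e^{-x}$.

More generally, call $f$ *fast* if it is positive and nonincreasing, with $f(0)=1$ and $\int_1^\infty f(x)\ln x\,dx<\infty$. With the choice $\gamma=1/4$ of [1], and measured from the separable state, the complexity parameter is

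$$Y=-\frac2{N^2}\sum_k\sum_{l\ge2}\ln\Big(1-\frac{h_{kl}}2\Big),\qquad \frac{T-N}{N^2}\le Y\le\frac{2(T-N)}{N^2}.\tag{11}$$

The parameters $\mu$ and $L$ may depend on $N$. We call the regime $NY\to\infty$, $Y\to0$ the *window*.

**Theorem 3.** *Let $N\to\infty$, with real or complex components.*

*(a) BE never embezzles, even with communication. The same holds for $f(x)=(1+x)^{-\eta}$ with fixed $0<\eta<1$.*

*(b) For PE and for every fixed fast $f$, embezzlement with communication, embezzlement without it, and the window condition are equivalent.*

*(c) In the window, for each fixed entangled $\phi$, w.h.p.*

$$\delta\asymp\frac1{NY}+\frac1{\ln(1/Y)}\qquad(\text{fast }f,\text{ including EE}),\tag{12}$$

$$\delta\asymp\frac1{NY}+\frac{\ln\ln(1/Y)}{\ln^2(1/Y)}\qquad(\text{PE}),\tag{13}$$

*with constants depending on $f$ and $\phi$. If also $NY\ge\ln^2N$, then for PE*

$$\delta=(1+o(1))\,R_1(\phi)^2\,\frac{\ln\ln(1/Y)}{\ln^2(1/Y)}.\tag{14}$$

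The proof occupies the next three paragraphs.

**No embezzlement:** By Theorem 1, it suffices to find, along a subsequence, a fixed fraction of the weight $T$ on which $m_e$ varies by a bounded factor.

- In BE, $m_e$ takes at most two values.
- If $NY$ is bounded, the first column has a fixed fraction of the weight, and $m_e=N$ on it.
- If $Y$ is bounded below, then $T\asymp N^2$. Rows with sum at most $T/(2N)$ carry at most half the weight, and elsewhere $T/(2N)<m_e\le N$.
- If $f=(1+x)^{-\eta}$, then $f(kj/L)\le(N^2/kj)^\eta f(N^2/L)$, so $T-N=O(N^2f(N^2/L))$. Hence either the first column or the block $k,l-1\ge N/2$ has a fixed fraction of the weight. On that block $m_e$ varies by a factor of at most 2.

This proves (a) and the necessity of the window. Its sufficiency follows from (c).

**Schmidt spectrum in the window:** Put

$$\Lambda=\ln\frac{N^2}L,\qquad \varrho(x)=\int_0^Nf(xv/L)\,dv,\qquad K_0=\lceil\sqrt L\rceil.$$

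Entries with $k,l\le\sqrt L$ have variance at least $f(1)$, so $Y\to0$ forces $\Lambda\to\infty$. Since $f(x)=O(1/x)$, we have $T-N=O(L\ln^2N)$. Thus $NY\to\infty$ forces $L\ge N/\ln^2N$ for large $N$.

Appendix B shows that, w.h.p., for fast $f$,

$$\|s_C-\sigma\|^2=O(N+L),\qquad \sigma(x)^2=\varrho(x/2)\,\mathbf 1_{x\le2K_0},\tag{15}$$

and for PE,

$$\|s_C-\sigma\|^2=O(N)+o(L\ln\Lambda),\qquad \sigma(x)^2=\frac{2L}x\ln\Big(1+\min\Big\{\frac{xN}{2L},\frac{2N}x\Big\}\Big).\tag{16}$$

The Schmidt weight per unit of $\ln x$ is $x\sigma^2$. In (15) it is a plateau with sharp ends, as in [2]. In (16) it is a triangle. The benefit of tapered ends is known for catalysts tailored to one target [12]. Here the ensemble produces the taper itself.

**Infidelity in the window:** Let $\kappa=\int_0^\infty f$ for fast $f$. Integration gives $\|\sigma\|^2\sim\kappa L\Lambda$ in (15) and $\|\sigma\|^2\sim L\Lambda^2/2$ in (16). Since $\operatorname{Var}\|C\|^2\le2T$ and $N=o(T)$, we get $\|C\|^2\sim T\sim\|\sigma\|^2$. By (11), $\ln(1/Y)\sim\Lambda$ and $N/T\asymp1/(NY)$.

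For fast $f$, the function $x\sigma^2$ increases to at most $2\kappa L$ and then drops to zero. Its total variation is at most $4\kappa L$. Using $(\sqrt a-\sqrt b)^2\le|a-b|$ in the variable $\ln x$, we find $\|\sigma-D_q\sigma\|^2\le4\kappa L\ln(1/q)$ for $q\le1$. Lemma 1 and (15) then give $\Delta(s_C,\phi)^2=O(N+L)$.

For PE, appendix D gives

$$\Delta(\sigma,\phi)^2=\big(R_1(\phi)^2+o(1)\big)L\ln\Lambda.\tag{17}$$

Hence $\Delta(s_C,\phi)=(R_1(\phi)+o(1))\sqrt{L\ln\Lambda}+O(\sqrt N)$. If $NY\ge\ln^2N$, then $N=O(L)$, and (3) yields (14).

To finish (12) and (13), it suffices to show that $\Delta(s_C,\phi)^2$ is at least a constant times $N+L$. Let $n_0=\lceil L/N\rceil$. The first $n_0$ columns have variances at least $f(1)$, so w.h.p. $\sum_{n\le n_0}s_n^2\ge f(1)n_0N/2$. Since $h\le1$, the usual net bound gives $s_1=O(\sqrt N)$ w.h.p. Thus $s_C^{\phi^{\otimes m}}=O(q_1^{m/2}\sqrt N)$ pointwise. For a large fixed $m$, comparison on $(0,n_0]$ gives $\Delta(s_C,\phi^{\otimes m})^2\ge f(1)n_0N/4$. Part 2 of Lemma 1 completes the proof. ∎

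**Von Neumann entropy:** The same spectra show that $Y$ alone does not fix the leading term of the entropy.

**Corollary 2.** *If $Y=N^{-y}$ with fixed $0<y<1$, then, in probability,*

$$\frac{R_1(\Psi)}{\ln N}\to1\ \ (\text{BE}),\qquad 1-\frac y2\ \ (\text{PE}),\qquad 1-\frac{3y}4\ \ (\text{EE}).\tag{18}$$

*Proof.* The bound $\lambda_n\le1/n$ and Gibbs' inequality give $0\le R_1-\sum\lambda_n\ln n\le\ln(1+\ln N)$. Draw $n$ with probability $\lambda_n$. By (15) and (16), the law of $\ln n/\ln N$ tends to the uniform law on $[1-y,1-y/2]$ for EE, and to the symmetric triangular law on $[1-y,1]$ for PE. In BE the first column has weight $o(T)$ and the rest has squared operator norm $O(T/N)$, so the law concentrates at 1. ∎

At $N=1024$ and $Y=10^{-2}$, the fitted distributions in table II of [1] have means of about 8.9, 7.1 and 5.3 bits. The leading terms (18) give 10, 6.7 and 5.0 bits.

## VI. CONCLUSION

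Between the fluctuation peak and the ergodic limit, the PE and EE states are universal embezzlers, while the BE states at the same $Y$ are not. The reason is that the PE and EE variances depend on a product of indices, which spreads the weight over many scales. PE lies at the slowest power-law decay that still embezzles. At $Y=N^{-y}$ it improves on the van Dam–Hayden infidelity by a factor of order $\ln N/\ln\ln N$.

The results are asymptotic, and we claim no such advantage at small $N$. Two questions remain open: a criterion without communication for general profiles with $\chi\not\to0$, and the extension to components with nonzero means.

## Appendix A: Derivation of eq. (10)

**Orthonormalization:** Given vectors $y_v$ in a space of dimension at least their number, and weights $\ell_v>0$, there are orthonormal $\hat y_v$ with

$$b_y^2:=\sum_v\ell_v\|y_v-\hat y_v\|^2\le2\sum_{v,v'}\min(\ell_v,\ell_{v'})\,\big|\langle y_v,y_{v'}\rangle-\delta_{vv'}\big|^2.\tag{A1}$$

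This is a form of the known bound of the Bures distance by the $\chi^2$ divergence (see [13]). We include a proof.

By compactness we may assume that the $y_v$ are linearly independent. Let $B$ have columns $\sqrt{\ell_v}\,y_v$, let $\Theta=\operatorname{diag}(\ell_v)$, and let $M>0$ solve $M\Theta M=B^\dagger B$. The columns $\hat y_v$ of $BM^{-1}\Theta^{-1/2}$ are orthonormal. With $J=(M-1)(M+1)^{-1}$,

$$b_y^2=\operatorname{Tr}\Theta(M-1)^2=\operatorname{Tr}J(B^\dagger B-\Theta)\le\big(\operatorname{Tr}\Theta J^2\big)^{1/2}\Big(\sum_{v,v'}\frac{2|(B^\dagger B-\Theta)_{vv'}|^2}{\ell_v+\ell_{v'}}\Big)^{1/2}.$$

Since $J^2\le(M-1)^2$, the first factor is at most $b_y$, and (A1) follows.

**The assigned entries:** Pad $C$ with zeros so that both dimensions are at least $|\mathcal V|$. Write $C'=\sum_v\sqrt{\ell_v}\,x_vy_v^\dagger$. For a row $v$, take $x_v$ to be its coordinate vector and $\sqrt{\ell_v}\,y_v^\dagger$ its assigned part. For a column, exchange the roles.

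Consider the mean of the double sum in (A1). For a row $v$, the term $v'=v$ gives at most $2\sum_{v(e)=v}h_e^2/\ell_v$, and the other rows give at most $\sum_{v(e)=v}h_e(d_{u(e)}-h_e)/\ell_v$. Row–row pairs thus total at most $2\mathcal E$. Row–column pairs also total at most $2\mathcal E$, because $\ell_u\le d_u$. Column–column pairs vanish. Hence $\mathbb Eb_y^2\le8\mathcal E$, and likewise $\mathbb Eb_x^2\le8\mathcal E$.

Let $\hat C=\sum_v\sqrt{\ell_v}\,\hat x_v\hat y_v^\dagger$. For rows, use

$$x_vy_v^\dagger-\hat x_v\hat y_v^\dagger=x_v(y_v-\hat y_v)^\dagger+(x_v-\hat x_v)\hat y_v^\dagger.$$

Each term has one factor drawn from an orthonormal family, so the weighted sum over rows has norm at most $b_x+b_y$. Columns are symmetric. Thus $\|C'-\hat C\|\le2(b_x+b_y)$.

**The submatrix $Z$:** Let $P_x$ and $P_y$ project on the spans of the $\hat x_v$ and the $\hat y_v$. For $Z'=(1-P_x)Z(1-P_y)$, we have $s_{\hat C+Z'}=\sqrt\ell\oplus s_{Z'}$ and $\|Z-Z'\|\le\|P_xZ\|+\|ZP_y\|$.

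The vectors depend only on $C'$, so they are independent of $Z$. Also $Zy_v=0$ for every column $v\in\mathcal V$. Therefore

$$\mathbb E\|ZP_y\|^2\le2\sum_v\mathbb E\|Zy_v\|^2+2\sum_v\mathbb E\|Z(\hat y_v-y_v)\|^2\le2\mathcal E+16\Gamma\mathcal E.$$

The same holds for $P_xZ$. Now (2) gives (10). ∎

## Appendix B: Derivation of eqs. (15) and (16)

Delete the first column and append one more at the end. By (2), this costs $O(N)$ in squared distance. We may therefore take $h_{kj}=f(kj/L)$ for $1\le k,j\le N$.

Fix an integer $K$ with $\sqrt L\le K\le\Lambda\sqrt L$. Delete the corner $k,j\le K$, of weight at most $K^2$. Let $Z$ be the block $k,j>K$. Assign each remaining entry to its line of index at most $K$. Row $k$ and column $k$ have the same load, which lies in $[\varrho(k)-K-1,\varrho(k)]$. Put $\sigma_K(x)^2=\varrho(x/2)\mathbf 1_{x\le2K}$. Since $\varrho$ decreases from $\varrho(0)=N$,

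$$\|\sqrt\ell-\sigma_K\|^2\le2N+2K(K+1).\tag{B1}$$

The distances bounded in mean square below are Lipschitz functions of $g$ with constant $O(1)$. By Gaussian concentration, the same bounds hold w.h.p.

**Case of fast $f$:** Take $K=K_0$. The weight of $Z$ is at most $L\int_1^\infty f(x)\ln x\,dx=O(L)$, so we delete it too. In the remaining matrix $d_{u(e)}\le K$, so $\mathcal E\le2K^2$. Lemma 2 and (B1) give (15).

**Case of PE:** Here $d_j\le\varrho(j)=(L/j)\ln(1+jN/L)\le2L\Lambda/j$. Each line with index $k\le K/\Lambda$ thus contributes at most $2L\Lambda/K$ to $\mathcal E$. For $K/\Lambda<k\le K$ and large $N$,

$$\ell_k\ge\frac Lk\ln\frac{L+kN}{L+k(K+1)}\ge\frac{L\Lambda}{3k}.$$

As $h_{kj}\le L/(kj)$, such a line contributes at most $6L\sum_{j>K}j^{-2}\le6L/K$. Hence $\mathcal E=O(L)$. The smallest load is $\ell_K$, so $\Gamma=O(1)$.

Let $X_K$ have entries $g_{kj}/\sqrt{kj}$ for $K<k,j\le N$. Since $(x^{-1/2}-(1+x)^{-1/2})^2\le x^{-3}$, we have $\mathbb E\|Z-\sqrt LX_K\|^2\le L^3/K^4\le L$. Lemma 2 gives, w.h.p.,

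$$\big\|s_C-\sigma_K\oplus\sqrt L\,s_{X_K}\big\|^2=O(N+K^2).\tag{B2}$$

Put $z=(\ln\Lambda)^{1/5}$. Appendix C shows that for $K=K_0$, w.h.p. and uniformly in $zK\le n\le N/z$,

$$(n+2K)\,s_n(X_K)^2=2\ln(2N/n)+o(1).\tag{B3}$$

Let $x_0=(z+2)K_0$. We compare $s_C$ with $\sigma$ on three ranges.

*Range $x\le x_0$.* Use (B2) with $K=\lceil z^2\sqrt L\rceil$, for which $K^2=o(L\ln\Lambda)$. The Chevet–Gordon inequality [14] gives $\mathbb E\|BgB\|_{\rm op}\le2\|B\|\|B\|_{\rm op}$ for real $B$ and real Gaussian $g$. Applying it to the real and imaginary parts, and using concentration, we get $\|X_K\|_{\rm op}^2=O(\Lambda/K)$ w.h.p.

On this range $\sigma_K^2\ge L\Lambda/x_0\gg L\Lambda/K$. The merged function in (B2) therefore equals $\sigma_K$. This equals $\sigma$ for $x\le2\sqrt L$. On $[2\sqrt L,x_0]$, both $x\sigma_K^2$ and $x\sigma^2$ are $L(\Lambda+O(\ln z))$, which contributes $O(L\ln^3z/\Lambda)$ to the squared distance.

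*Range $x_0<x\le N/z$.* Use (B2) with $K=K_0$. On its support, $\sigma_K^2\ge L\Lambda/(2K)$. By (B3), this exceeds $Ls_n(X_K)^2$ for $n\ge zK$. The merged function is therefore $\sqrt L\,s_{X_K}(x-2K)$, and by (B3) its square is $\sigma^2+o(L/x)$. The squared distance is

$$o(L)\int_{x_0}^{N/z}\frac{dx}{x\ln(2N/x)}=o(L\ln\Lambda).$$

*Range $x>N/z$.* Keep $K=K_0$. By (B3) and monotonicity, the merged function has squared norm $O(Lz\ln z)$ here. That of $\sigma$ is $O(L\ln^2z)$. Both are $o(L\ln\Lambda)$, and (16) follows. ∎

## Appendix C: Derivation of eq. (B3)

We use Gaussian integration by parts and the Poincaré inequality, as in [15], but close to the spectrum.

Write $X=X_K=\Sigma^{1/2}g\Sigma^{1/2}$ with $\Sigma=\operatorname{diag}(1/k)_{K<k\le N}$. Then $\operatorname{Tr}\Sigma\le\Lambda$, $\|\Sigma\|^2\le1/K$ and $\|\Sigma\|_{\rm op}\le1/K$. Recall that $K\ge\sqrt N/\ln N$ and $\Lambda\le2\ln N$. The symbol $\tilde O$ hides fixed powers of $\ln N$. For $zK/4\le\nu\le N/z$, put

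$$W=\ln\frac N\nu,\qquad \lambda=\lambda(\nu)=\frac W{\nu+K},\qquad \theta=\Lambda^{-5}.$$

Then $W\to\infty$, $W\le\Lambda$ and $\lambda\ge1/N$. All estimates below are uniform in $\nu$.

**Self-consistent equation:** For $t=\lambda e^{i\alpha}$ with $0\le\alpha\le\pi-\theta$, define

$$B=t(t+XX^\dagger)^{-1},\qquad \tilde B=t(t+X^\dagger X)^{-1},\qquad w=\mathbb E\operatorname{Tr}\Sigma\tilde B,\qquad A=w/t.$$

Since $X^{\mathsf T}$ has the law of $X$, we have $\mathbb EB_{kk}=\mathbb E\tilde B_{kk}$. For $x\ge0$, $|t+x|\ge\theta(\lambda+x)/4$. Thus $B$ and $\tilde B$ have operator norm $\tilde O(1)$, and $BX=X\tilde B$ has operator norm $\tilde O(\sqrt\lambda)$.

We have $\arg A\in[-\alpha,0]$, with $\operatorname{Im}A<0$ when $\alpha>0$. Also $\operatorname{Re}[e^{i\alpha/2}/(t+x)]\ge\cos(\alpha/2)/(\lambda+x)$. Together with Jensen's inequality, these facts give, for real $k>0$,

$$|k+A|\ge\frac\theta4(k+|A|),\qquad |A|\ge\frac\theta4\sum_{K<j\le N}\frac1{j\lambda+\Lambda}\ge\frac\theta{16\lambda\Lambda}.\tag{C1}$$

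Integration by parts in $1-B=BXX^\dagger/t$ gives

$$kt\,(1-\mathbb EB_{kk})=\mathbb E\big[B_{kk}\operatorname{Tr}\Sigma\tilde B\big]-\frac1t\sum_j\frac{\mathbb E(BX)_{kj}^2}j.$$

The last term is present only for real $g$, and is $\tilde O(1/K)$. The gradient of $\operatorname{Tr}\Sigma\tilde B$ with respect to $g$ has norm at most a constant times

$$\lambda^{-1}\|\Sigma\|_{\rm op}\|X\tilde B\|_{\rm op}\|\Sigma\|\,\|\tilde B\|_{\rm op}=\tilde O(\lambda^{-1/2}K^{-3/2})=\tilde O(N^{-1/4}).$$

The Poincaré inequality therefore yields

$$kt\,(1-\mathbb EB_{kk})=w\,\mathbb EB_{kk}+\tilde O(N^{-1/4}).\tag{C2}$$

By (C1), $1/|kt+w|=\tilde O(1)$. Solve (C2) for $\mathbb EB_{kk}$, divide by $k$ and sum. Replacing the sum by an integral costs $\tilde O(1/K)$, and gives the first relation below. Dividing (C2) itself by $k$ and summing gives the second:

$$w=\int_K^N\frac{dk}{k+A}+\tilde O(N^{-1/4}),\qquad t\,\mathbb E\operatorname{Tr}(1-B)=w^2+\tilde O(N^{-1/4}).\tag{C3}$$

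With principal logarithms, put

$$F(t)=\sum_n\operatorname{Log}\big(1+s_n(X)^2/t\big),\qquad \Phi(t)=2\int_K^N\operatorname{Log}(k+A)\,dk-tA^2.$$

We have $F'=-\operatorname{Tr}(1-B)/t$ and $A'(t)=\tilde O(\lambda^{-2})$. By (C3), both $\mathbb EF'$ and $\Phi'$ equal $-A^2+\tilde O(N^{-1/4}\lambda^{-2})$. Both $F$ and $\Phi$ are real at $\alpha=0$. Integrating along the arc,

$$\operatorname{Im}\mathbb EF=\operatorname{Im}\Phi+o(1/\lambda).\tag{C4}$$

**Solution near the spectrum:** Take $\alpha=\pi-\theta$ and write $\zeta=\zeta_1+i\zeta_2=-\lambda A=e^{i\theta}w$. The integral in (C3) is $\operatorname{Log}(N+A)-\operatorname{Log}(K+A)$. With (C1), this gives $|\operatorname{Re}w|\le\Lambda$ and $|\operatorname{Im}w|\le\pi+o(1)$. Hence $\zeta=w+o(1)$, $0<\zeta_2\le4$, and

$$\zeta_1=\ln\frac{|\lambda N-\zeta|}{|\lambda K-\zeta|}+o(1),\qquad \lambda N\sim We^W,\quad\lambda K=o(W).\tag{C5}$$

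Three ranges of $\zeta_1$ are impossible:

- If $\zeta_1<-1$, the logarithm is nonnegative.
- If $-1\le\zeta_1\le W/2$, it is at least $W+o(1)$.
- If $\zeta_1\ge2W$, it is at most $\ln(1+\lambda N/W)=W+o(1)$.

So $\zeta_1\asymp W$. Substituting in (C5) gives $\zeta_1=W+O(1)$, and substituting again gives $\zeta_1=W+o(1)$.

For real $v$, $\arg(v-\zeta)=-\pi\mathbf 1_{v<\zeta_1}-\arctan\frac{\zeta_2}{v-\zeta_1}$. The arctangent is odd, so

$$\lambda\operatorname{Im}\Phi=-2\pi(\zeta_1-\lambda K)-2\int_{\zeta_1-\lambda K}^{\lambda N-\zeta_1}\arctan\frac{\zeta_2}v\,dv+2\zeta_1\zeta_2+o(1).$$

The integral is $\zeta_2W+o(1)$, so the second and third terms cancel up to $o(1)$. Since $W-\lambda K=\lambda\nu$, we obtain $-\operatorname{Im}\Phi/\pi=2\nu+o(1/\lambda)$.

**Counting singular values:** The gradient of $F$ with respect to $g$ has norm $\tilde O(\|X\|/(K\lambda))$, and $\mathbb E\|X\|^2\le\Lambda^2$. By the Poincaré and Chebyshev inequalities, $|F-\mathbb EF|\le1/(\lambda\Lambda)$ except with probability $\tilde O(K^{-2})$.

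Let $\epsilon=\Lambda^{-2}$, and restrict $\nu$ to a geometric grid of ratio $1+\epsilon$. It has $O(\Lambda^3)$ points. By (C4) and a union bound, w.h.p. at every grid point,

$$\sum_n\omega\big(s_n(X)^2/\lambda\big)=2\nu+o(1/\lambda),\qquad \omega(\xi)=-\frac1\pi\arg(1-\xi e^{i\theta}).$$

We have $0\le\omega\le1$, and $|\omega(\xi)-\mathbf 1_{\xi>1}|\le\xi\theta/\epsilon$ when $|\xi-1|\ge\epsilon$. Since w.h.p. $\|X\|^2\le\Lambda^{5/2}$, these errors sum to $o(1/\lambda)=o(\nu/W)$. For $\mathcal N(x)=\#\{n:s_n(X)^2>x\}$, it follows that

$$\mathcal N\big((1+\epsilon)\lambda\big)\le2\nu+o(\nu/W),\qquad \mathcal N\big((1-\epsilon)\lambda\big)\ge2\nu-o(\nu/W).$$

Note that $\epsilon=o(1/W)$. Given $n\in[zK,N/z]$, we can therefore choose grid points $\nu_\pm=\frac n2(1+o(1/W))$ with

$$(1-\epsilon)\lambda(\nu_+)\le s_n(X)^2\le(1+\epsilon)\lambda(\nu_-).$$

Thus $s_n(X)^2=\lambda(n/2)(1+o(1/W))$, which is (B3). ∎

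## Appendix D: Derivation of eq. (17)

Put $x=2\sqrt L\,e^u$ and $p=\Lambda/2-|u|$. Then (16) reads $x\sigma(x)^2=2L\psi(u)$, with $\psi(u)=\ln(1+e^p)$. For a target of rank $r$,

$$\sqrt{q_1}\,\sigma(x)\le\sigma^\phi(x)\le\sigma(x/r).\tag{D1}$$

Keep $z=(\ln\Lambda)^{1/5}$. On the region $p<z$, both $\sigma$ and $\sigma^\phi$ have squared norm $O(Lz^2)=o(L\ln\Lambda)$.

Now let $p\ge z$. Within any bounded distance of $u$, we have $d\ln\sigma^2/d\ln x=-1+o(1)$. By (D1), the equations $q_a\sigma(x_a)^2=\sigma^\phi(x)^2$ therefore have solutions $x_a\asymp x$. Since $\sigma$ is continuous and strictly decreasing, the definition of rearrangement gives $\sum_ax_a=x$.

Write $x_a=2\sqrt L\,e^{u_a}$. Then $x_a\sigma^\phi(x)^2=2Lq_a\psi(u_a)$ and $\psi(u_a)=p+O(1)$, so $x_a/x=q_a+o(1)$. Summing over $a$,

$$x\,\sigma^\phi(x)^2=2L\Big[\sum_aq_a\psi(u+\ln q_a)+o(1)\Big].$$

For $|u|<z$, the bracket is $\psi(u)+O(1)$, and this region contributes $O(Lz/\Lambda)$ to $\Delta^2$. For $|u|\ge z$, the bracket is $\psi(u)+\operatorname{sgn}(u)R_1(\phi)+o(1)$, so

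$$x\,(\sigma-\sigma^\phi)^2=\frac{L\,\big(R_1(\phi)^2+o(1)\big)}{2p}.$$

Integrating over $z\le p\le\Lambda/2-z$, for both signs of $u$, gives (17). ∎
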